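# A Necessary and Sufficient Condition for Global Convergence of Neural Networks on Families of Convex Constraints without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence proofs for primal-dual neural networks usually assume that a Karush-Kuhn-Tucker point exists. We determine how far this assumption can be weakened by any robust method, meaning one whose runs depend upper semicontinuously on the data. Consider a σ-compact family of feasible $C^2$ convex constraint systems on a compact convex set, and let the objective depend on one additional variable. We prove that a robust method converging to an optimal solution for every smooth convex objective exists if and only if the family has a common modulus $\omega$. This means that relaxing any of its systems by $\delta$ lowers the optimal value of any linear objective by $O(\omega(\delta))$. When the condition holds, a standard projection network with two vanishing leak terms converges, and it also solves $C^1$ monotone variational inequalities. Among Denjoy-Carleman classes, the threshold is exactly quasianalyticity. Thus one network without adjustable parameters solves every solvable smooth convex program with analytic constraints on a polyhedron, whereas no robust method solves all $C^\infty$ convex programs on a square with one constraint. For Lipschitz convex constraints in three variables, no deterministic algorithm always converges, even with an exact local oracle.

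**Key words:** Neural networks, convex programming, variational inequality, constraint qualification, calmness, Baire category.

## 1. INTRODUCTION

Solving optimization problems by differential equations goes back to Pyne (1956), and Kennedy and Chua (1988) gave a circuit for nonlinear programs. Later networks were built from projections (Friesz *et al.*, 1994; Xia and Wang, 2004). Much of this literature seeks a simple network that converges to an exact solution under the weakest possible assumptions.

Alipour, Rostamy and Malek (2011) proposed a projection network for convex programs and variational inequalities with nonlinear constraints. They impose no constraint qualification, and their Theorem 1 asserts that every optimal solution comes from an equilibrium. That assertion needs Lagrange multipliers, which may not exist (Example 1). Their goal nevertheless raises a basic question. Can some network converge to an optimal solution whenever one exists? If not, exactly what must be assumed of the constraints?

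Earlier work treats particular methods. Ryu, Liu and Yin (2019) show that averaged objective values of Douglas-Rachford splitting converge under strong duality. Andrews, Carpentier and Taylor (2025) analyse the augmented Lagrangian method without a constraint qualification. Regularization and penalty methods converge under various growth conditions (Bakushinskii and Polyak, 1974; Vasil'ev, 2002; Cabot, 2005; Attouch and Czarnecki, 2010). Bolte and Pauwels (2022) construct smooth convex problems on which several classical methods fail to converge. These results leave open what a better design could achieve.

We answer the question for all robust methods at once. Our main result, Theorem 3, is an algorithmic counterpart of the theorem of Gould and Tolle (1971), which identifies the weakest condition giving multipliers for every objective. We identify the weakest condition on a σ-compact family of constraints that permits convergence for every objective, allowing one additional variable. It is calmness in the sense of Clarke (1976), with the linear bound replaced by an arbitrary modulus shared by the family. Whenever any robust method succeeds on such a family, the network of Alipour *et al.* with two added leak terms succeeds too.

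The sufficiency proof combines the regularization ideas above with the gap function of Fukushima (1992). The main contribution is necessity, for which we know no earlier counterpart. Its tools are classical. The link between regularizability and the first Baire class is due to Vinokurov (1971), and decompositions into closed sets of continuity are studied by Jayne and Rogers (1982). Theorem 5 uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

Section 2 formulates the problem, Section 3 presents the network, and Section 4 proves its convergence. Section 5 proves necessity and the main theorem. Section 6 treats smoothness classes and exact oracles. Examples and conclusions follow.

## 2. Problem Formulation:

Let $X\subseteq R^n$ be closed and convex. Let $g:R^n\to R^m$ be $C^2$, with components convex on $X$. Put

$$C=\{x\in X: g(x)\le 0\},\qquad \phi(x)=\|g(x)^+\|.$$

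We always assume $C\ne\emptyset$. The violation $\phi$ is convex on $X$. A linear equality is written as two inequalities.

Let $F:R^n\to R^n$ be $C^1$ and monotone on $X$. We seek $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1}$$

For $F=\nabla f$ this is the minimization of a convex function $f$ over $C$. The solution set $S$ is closed and convex, so if it is nonempty it has a unique point of least norm.

**Definition 1:**
A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. A solution $x^*$ of (1) is *$\omega$-calm* if there are $L,r>0$ such that

$$\langle F(x^*),x-x^*\rangle\ge -L\,\omega(\phi(x))\qquad\text{for all }x\in X\text{ with }\|x-x^*\|\le r.$$

If $x^*$ has a Lagrange multiplier, it is calm for $\omega(\delta)=\min\{\delta,1\}$.

**Definition 2:**
A *family of constraints* consists of a compact convex set $X$, a σ-compact metric space $\Theta$, and maps $g_\theta$ $(\theta\in\Theta)$ as above, with $g_\theta(x)$ and $\nabla g_\theta(x)$ jointly continuous on $\Theta\times X$. Write $C_\theta$ and $\phi_\theta$ for the feasible set and the violation, and set

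$$v_\delta(\theta,e)=\min\{\langle e,x\rangle: x\in X,\ \phi_\theta(x)\le\delta\}.$$

The family has the *common modulus* $\omega$ if, for every $\theta\in\Theta$ and $e\in R^n$,

$$v_0(\theta,e)-v_\delta(\theta,e)=O(\omega(\delta))\qquad(\delta\downarrow0).\tag{2}$$

The implied constant may depend on $\theta$ and $e$.

The programs associated with a family are

$$\min f(x,z)\quad\text{s.t.}\quad x\in X,\quad g_\theta(x)\le0,\quad -1\le z\le1,\tag{3}$$

where $f$ is convex and $C^\infty$ on $R^{n+1}$. We call $(\theta,f)$ an *instance*. Instances converge when $\theta$ converges and $f$ converges locally uniformly together with all its derivatives.

**Definition 3:**
A *method* assigns to each instance a nonempty set of output sequences $(x_k,z_k)_{k\ge1}$, called *runs*. It *solves* an instance if every run converges to an optimal solution. It is *robust* if, whenever instances $I_j$ converge to $I$ and one run is chosen on each $I_j$, some subsequence of these runs converges termwise to a run on $I$.

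The following methods are robust.

- A network $\dot u=\Phi(I,t,u)$ with a fixed initial state, jointly continuous $\Phi$, and all solutions global, whose output is a continuous function of the state at fixed times $t_k\to\infty$. This follows from continuous dependence (Hartman, 1964, Chapter II, Theorem 3.2). The same holds for differential inclusions with upper semicontinuous, convex, compact right sides (Filippov, 1988, §8).
- An iteration in which each output depends continuously on the instance.
- A program that reads function values and gradients to finite precision. Here each request is answered by a point of a grid $2^{-p}Z$ within $2^{-p}$ of the true value, and all admissible answers are allowed. Along a convergent sequence of instances, a diagonal argument makes each answer eventually constant. The limiting answers are admissible for the limiting instance.

Let $B$ be the closed unit ball of $R^n$. Call a compact set $K\subseteq\Theta\times B$ *tame* if the restriction of $v_0$ to $K$ is continuous.

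**Lemma 1:**
The function $v_0$ is lower semicontinuous. If $K$ is tame, then $\sup_K(v_0-v_\delta)\to0$ as $\delta\downarrow0$. If $\Theta\times B$ is a countable union of tame sets, the family has a common modulus.

**Proof:**
Suppose that $(\theta_j,e_j)\to(\theta,e)$, $x_j\in X$ and $\phi_{\theta_j}(x_j)\to0$. Every cluster point of $(x_j)$ lies in $C_\theta$, so

$$\liminf\langle e_j,x_j\rangle\ge v_0(\theta,e).\tag{4}$$

Taking $x_j$ optimal for $(\theta_j,e_j)$ proves lower semicontinuity.

If the second assertion fails, there are $c>0$, a convergent sequence $(\theta_j,e_j)$ in $K$, and $x_j$ as above with $\langle e_j,x_j\rangle\le v_0(\theta_j,e_j)-c$. Continuity on $K$ then contradicts (4).

Finally, let tame sets $K_1,K_2,\dots$ cover $\Theta\times B$. Put

$$\omega_i(\delta)=\sup_{K_i}(v_0-v_\delta),\qquad \omega_0=\sum_{i\ge1}2^{-i}\min\{1,\omega_i\},\qquad \omega(\delta)=\int_1^2\omega_0(s\delta)\,ds.$$

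The function $\omega_0$ is nondecreasing and tends to zero at zero. Hence $\omega$ is a modulus and $\omega\ge\omega_0$. For small $\delta$ we have $\omega_i(\delta)\le2^i\omega(\delta)$. This proves (2) for $e\in B$, and scaling gives it for all $e$. ∎

In particular, every countable family has a common modulus, because each set $\{\theta\}\times B$ is tame.

## 3. Neural Network Model:

Let $P$ denote projection, and put $\Omega=X\times R^m_+$ and $\nu(t)=t^{-1/2}$. For $t\ge1$ consider

$$\begin{aligned}\dot x&=-x+P_X\big(x-F(x)-\nabla g(x)^Ty-\varepsilon(t)x\big),\\ \dot y&=-y+\big(y+g(x)-\nu(t)y\big)^+,\end{aligned}\tag{5}$$

with $(x(1),y(1))\in\Omega$. For $X=R^n_+$ and with both leak terms deleted, this is the network of Alipour *et al.* for inequality constraints, up to the sign convention for $g$.

**Definition 4:**
A *leak* is a $C^1$ function $\varepsilon$ on $[1,\infty)$ with $\varepsilon\ge\nu$, $\varepsilon(t)\to0$ and $t\dot\varepsilon(t)\to0$. It is *adapted* to $\omega$ if $\omega(t^{-1/8})/\varepsilon(t)\to0$.

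**Lemma 2:**
Every modulus has an adapted leak. The leak

$$\varepsilon(t)=\frac{2}{2+\log t}\tag{6}$$

is adapted to $\min\{1,\delta^a\}$ for every $a>0$.

**Proof:**
Put $\alpha(t)=\max\{t^{-1/2},\omega(t^{-1/8})^{1/2}\}$ and $\varepsilon(t)=t^{-1}\big(1+\int_1^t\alpha\big)$. The function $\alpha$ is continuous, at most $1$, and decreases to zero. Hence $\varepsilon\ge\alpha$, $\varepsilon\to0$, and $t\dot\varepsilon=\alpha-\varepsilon\to0$. Also $\omega(t^{-1/8})/\varepsilon(t)\le\alpha(t)\to0$.

For (6), use $\sqrt t\ge1+\frac12\log t$ and $t\dot\varepsilon=-\varepsilon^2/2$. ∎

With (6), the network becomes autonomous on adding two neurons, $\dot\nu=-\nu^3/2$ and $\dot\varepsilon=-\varepsilon^2\nu^2/2$, both started at $1$.

Write $u=(x,y)$, $D(t)=\mathrm{diag}(\varepsilon(t)I,\nu(t)I)$, and

$$H_t(u)=\big(F(x)+\nabla g(x)^Ty,\,-g(x)\big)+D(t)u.$$

Then (5) reads $\dot u=-u+P_\Omega(u-H_t(u))$.

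**Lemma 3:**
For $u,u'\in\Omega$ we have $\langle H_t(u)-H_t(u'),u-u'\rangle\ge\nu(t)\|u-u'\|^2$.

**Proof:**
As in Lemma 6 of Alipour *et al.*, the contribution of the first summand of $H_t$ is

$$\langle F(x)-F(x'),x-x'\rangle+\langle y,\,g(x')-g(x)-\nabla g(x)(x'-x)\rangle+\langle y',\,g(x)-g(x')-\nabla g(x')(x-x')\rangle.$$

All three terms are nonnegative. The result follows from $\varepsilon\ge\nu$. ∎

## 4. Analysis of the Network Dynamics and Global Convergence:

A continuous strongly monotone variational inequality has a unique solution (Facchinei and Pang, 2003, Theorem 2.3.3). Let $\bar u(t)=(\bar x(t),\bar y(t))\in\Omega$ be the solution of

$$\langle H_t(\bar u),u-\bar u\rangle\ge0\qquad\forall u\in\Omega.$$

**Lemma 4:**
The path $\bar u$ is locally Lipschitz, and $\|\dot{\bar u}\|\le\|\dot D\bar u\|/\nu$ almost everywhere. For every $x\in C$,

$$\langle F(\bar x)+\varepsilon\bar x,\bar x-x\rangle+\phi(\bar x)^2/\nu\le0.\tag{7}$$

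If $\bar x$ is bounded, then its cluster points as $t\to\infty$ belong to $S$, and $\|\dot D\bar u\|=o(\nu^2)$.

**Proof:**
Lemma 3 and the defining inequalities at times $s$ and $t$ give

$$\nu(s)\|\bar u(s)-\bar u(t)\|\le\|(D(s)-D(t))\bar u(t)\|.$$

This proves the first assertion.

The $y$-part of the defining inequality gives $\bar y=g(\bar x)^+/\nu$. For $x\in C$, convexity therefore gives

$$\langle\bar y,\nabla g(\bar x)(x-\bar x)\rangle\le\langle\bar y,g(x)-g(\bar x)\rangle\le-\phi(\bar x)^2/\nu.$$

Inserting this in the $x$-part proves (7).

If $\bar x$ is bounded, (7) gives $\phi(\bar x)^2=O(\nu)$. Cluster points are thus feasible, and passing to the limit in (7) shows that they solve (1). Moreover $\|\bar y\|=O(t^{1/4})$, so

$$\|\dot D\bar u\|=O(|\dot\varepsilon|)+O(t^{-5/4})=o(1/t)=o(\nu^2).\qquad∎$$

**Lemma 5:**
The trajectory of (5) is unique, exists for all $t\ge1$, and stays in $\Omega$. If $\bar x$ is bounded, then $\|u(t)-\bar u(t)\|\to0$.

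**Proof:**
The right side is locally Lipschitz in $u$. By variation of constants, $u(t)$ is a weighted average of $u(1)$ and points of $\Omega$, so it lies in $\Omega$.

Put $V=\dot u$ and $q=-H_t(u)-V$. Since $u+V=P_\Omega(u-H_t(u))$, we have

$$\langle q,u+V-w\rangle\ge0\qquad\forall w\in\Omega.\tag{8}$$

In particular $\rho=\langle q,V\rangle\ge0$. Fukushima's gap function is

$$G=\tfrac12\|H_t(u)\|^2-\tfrac12\,\mathrm{dist}(u-H_t(u),\Omega)^2=\tfrac12\|V\|^2+\rho.$$

The function $\frac12\mathrm{dist}(\cdot,\Omega)^2$ is $C^1$, with gradient $q$ at $u-H_t(u)$. Differentiation therefore gives

$$\dot G=-\Big\langle V,\frac{d}{dt}H_t(u)\Big\rangle-\rho\le-\nu\|V\|^2-\rho+\|\dot Du\|\,\|V\|.$$

Here we used $\langle\nabla H_t(u)V,V\rangle\ge\nu\|V\|^2$. This follows from Lemma 3, because the segment from $u$ to $u+V$ lies in $\Omega$.

Next, Lemma 3 and the definition of $\bar u$ give $\langle H_t(u),u-\bar u\rangle\ge\nu\|u-\bar u\|^2$. Taking $w=\bar u$ in (8) gives $-\langle q,u-\bar u\rangle\le\rho$. Hence, almost everywhere,

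$$\frac{d}{dt}\tfrac12\|u-\bar u\|^2\le-\nu\|u-\bar u\|^2+\rho+\|\dot{\bar u}\|\,\|u-\bar u\|.$$

Let $E=2G+\frac12\|u-\bar u\|^2$. Then $\|V\|\le\sqrt E$ and $\|u-\bar u\|\le\sqrt{2E}$. Using $\nu\le1$ and $\|\dot Du\|\le\|\dot D\bar u\|+\|\dot D\|\,\|u-\bar u\|$, we obtain

$$\dot E\le-\Big(\frac\nu2-3\|\dot D\|\Big)E+\beta\sqrt E,\qquad \beta=2\|\dot D\bar u\|+2\|\dot{\bar u}\|.$$

The coefficients are locally bounded, so the trajectory cannot blow up in finite time.

We have $\|\dot D\|=o(\nu)$. If $\bar x$ is bounded, Lemma 4 also gives $\beta=o(\nu)$. Since $\beta\sqrt E\le\nu E/8+2\beta^2/\nu$, it follows that $\dot E\le-\nu E/4+o(\nu)$ for large $t$. As $\int_1^\infty\nu=\infty$, we conclude that $E\to0$. ∎

**Theorem 1:**
Let $\varepsilon$ be a leak, and start (5) at any point of $\Omega$.

i) If $X$ is compact, then $\mathrm{dist}(x(t),S)\to0$.

ii) Let $X$ be any closed convex set. Suppose that $S\neq\emptyset$, that its point $x^*$ of least norm is $\omega$-calm, and that $\varepsilon$ is adapted to $\omega$. Then $x(t)\to x^*$.

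**Proof:**
Part i) follows from Lemmas 4 and 5.

For ii), take $L,r$ from Definition 1, and put

$$\tau=\max\{1,\|\bar x-x^*\|/r\},\qquad x'=x^*+(\bar x-x^*)/\tau,\qquad\delta=\phi(x').$$

Convexity gives $\phi(\bar x)\ge\tau\delta$. Monotonicity and calmness give

$$\langle F(\bar x),\bar x-x^*\rangle\ge\tau\langle F(x^*),x'-x^*\rangle\ge-\tau L\omega(\delta).$$

Thus (7) implies

$$\varepsilon\langle\bar x,\bar x-x^*\rangle\le\tau\big(L\omega(\delta)-\delta^2/\nu\big).$$

Suppose $t^{1/4}\ge L$. If $\delta\ge t^{-1/8}$, the bracket is nonpositive. Otherwise it is at most $L\omega(t^{-1/8})$. Since $\varepsilon$ is adapted,

$$\langle\bar x,\bar x-x^*\rangle\le o(1)\max\{1,\|\bar x-x^*\|/r\}.$$

The left side grows quadratically in $\bar x$, so $\bar x$ is bounded. Every cluster point $\hat x$ lies in $S$ and satisfies $\|\hat x\|^2\le\langle\hat x,x^*\rangle$. Hence $\|\hat x\|\le\|x^*\|$, and so $\hat x=x^*$. Lemma 5 completes the proof. ∎

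## 5. Necessity of a Common Modulus:

By Theorem 1 i), approaching the solution set of (3) is always possible. We now show that, without a common modulus, every robust method that does so must oscillate on some instance.

Fix a nonnegative compactly supported $C^\infty$ function with integral $1$ whose support has minimum $0$. Let $\psi$ be its second antiderivative vanishing on $(-\infty,0]$. Then $\psi$ is convex, $0\le\psi'\le1$, and $\psi(s)>0$ exactly when $s>0$.

Put $R_0=\max_X\|x\|$ and $J=[-R_0,R_0]^2$. Let $\mathcal M$ be the set of functions $\mu:J\to[0,\infty)$ with $\|\mu\|_1=\sum_J\mu\le\frac12$. It is complete in the $\ell^1$ metric. For $e\in B$ and $\mu\in\mathcal M$ define

$$f_{e,\mu}(x,z)=\langle e,x\rangle+\sum_{(b,\kappa)\in J}\mu(b,\kappa)\,\psi\big(b-\kappa z-\langle e,x\rangle\big).\tag{9}$$

This function is convex and $C^\infty$. It depends continuously on $(e,\mu)$, together with all its derivatives.

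For fixed $z$, the function (9) is strictly increasing in $\langle e,x\rangle$, with slope at least $\frac12$. Consequently the optimal solutions of (3) for $(\theta,f_{e,\mu})$ satisfy $\langle e,x\rangle=v_0(\theta,e)$, and their $z$-components minimize

$$\sum_J\mu(b,\kappa)\,\psi\big(b-\kappa z-v_0(\theta,e)\big)\quad\text{on }[-1,1].\tag{10}$$

**Lemma 6:**
If $\Theta\times B$ is not a countable union of tame sets, there is a nonempty compact $K\subseteq\Theta\times B$ in which the discontinuity points of $v_0|_K$ are dense.

**Proof:**
Call a set *small* if countably many tame sets cover it. By σ-compactness, some compact $K_0\subseteq\Theta\times B$ is not small. Let $W$ be the union of all small relatively open subsets of $K_0$. By the Lindelöf property $W$ is small. Hence $K=K_0\setminus W$ is nonempty and compact.

Suppose that a relatively open $O\subseteq K_0$ meets $K$ and that $v_0|_K$ is continuous on $O\cap K$. The set $O\cap K$ is σ-compact, so it is small. Then $O\subseteq W\cup(O\cap K)$ is small, whence $O\subseteq W$. This contradicts $O\cap K\ne\emptyset$. ∎

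**Theorem 2:**
Suppose that $\Theta\times B$ is not a countable union of tame sets. Consider a robust method on the instances $(\theta,f_{e,\mu})$ for which the distance of every run to the optimal set tends to zero. Then there is such an instance on which every run has $z_k>\frac12$ infinitely often and $z_k<-\frac12$ infinitely often.

**Proof:**
Take $K$ from Lemma 6 and write $\zeta=(\theta,e)$. Let $\mathcal A$ consist of the pairs $(\zeta,\mu)\in K\times\mathcal M$ such that $\mu$ has finite support, $\|\mu\|_1<\frac12$, and

$$b+|\kappa|<v_0(\zeta)\qquad\text{whenever }\mu(b,\kappa)>0.\tag{11}$$

For these pairs, (10) vanishes identically on $[-1,1]$. Let $\mathcal Y$ be the closure of $\mathcal A$ in $K\times\mathcal M$. It contains $K\times\{0\}$, so it is a nonempty complete metric space. Each of its points determines an instance, and does so continuously.

*Step 1.* For each $\sigma\in\{-1,1\}$, the points of $\mathcal Y$ whose optimal solutions all have $z=\sigma$ are dense in $\mathcal Y$.

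It suffices to approximate a given $(\zeta,\mu)\in\mathcal A$. By lower semicontinuity, (11) persists under small changes of $\zeta$. By Lemma 6 we may therefore assume that $\zeta$ is a discontinuity point of $v_0|_K$. Lower semicontinuity then gives $\gamma>0$ and points $\zeta_j\to\zeta$ in $K$ with

$$v_0(\zeta_j)>v_0(\zeta)+2\gamma.$$

Since $|v_0|\le R_0$, the index $(b,\kappa)=(v_0(\zeta)+\gamma,\ \sigma\gamma)$ belongs to $J$. Obtain $\mu'$ from $\mu$ by adding a mass $c>0$ at this index, where $c$ is arbitrarily small and $\|\mu'\|_1<\frac12$.

Each $(\zeta_j,\mu')$ satisfies (11), so it lies in $\mathcal A$. Hence $(\zeta,\mu')\in\mathcal Y$. At this point of $\mathcal Y$, the function (10) equals

$$c\,\psi\big(\gamma(1-\sigma z)\big).$$

Its only minimizer on $[-1,1]$ is $z=\sigma$. This proves Step 1.

*Step 2.* For $N\ge1$, let $\mathcal O_{N,\sigma}$ be the set of points of $\mathcal Y$ at which every run has $\sigma z_k>\frac12$ for some $k\ge N$. This set is open.

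Indeed, take a convergent sequence in its complement. For each term choose a run with $\sigma z_k\le\frac12$ for all $k\ge N$. Robustness gives a run with the same property at the limit.

*Step 3.* Runs approach the optimal set, so $\mathcal O_{N,\sigma}$ contains the dense set from Step 1. By Baire's theorem, the intersection of all the sets $\mathcal O_{N,\sigma}$ is nonempty. Every point of this intersection has the stated property. ∎

**Theorem 3:**
For a family of constraints as in Definition 2, the following are equivalent.

i) The family has a common modulus.

ii) The set $\Theta\times B$ is a countable union of compact sets on each of which the optimal value $v_0$ is continuous.

iii) There is one leak with the following property. For every $\theta$, every closed convex $Y\subseteq R^p$, and every $C^1$ map $F$ monotone on $X\times Y$ whose variational inequality over $C_\theta\times Y$ has a solution, the primal state of (5) converges to the solution of least norm. Here (5) is formed with $X\times Y$ in place of $X$, and starts anywhere in $X\times Y\times R^m_+$.

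iv) Some robust method solves (3) for every $\theta$ and every $C^\infty$ convex $f$.

**Proof:**
Lemma 1 gives ii) ⇒ i).

For i) ⇒ iii), choose a leak adapted to the common modulus. Let $(x^*,z^*)$ be the solution of least norm, and write $F(x^*,z^*)=(e,e')$. Then $x^*$ minimizes $\langle e,\cdot\rangle$ on $C_\theta$, and $z^*$ minimizes $\langle e',\cdot\rangle$ on $Y$. For $x\in X$ near $x^*$, the number $\delta=\phi_\theta(x)$ is small. So (2) gives, for every $z\in Y$,

$$\langle e,x-x^*\rangle+\langle e',z-z^*\rangle\ge v_\delta(\theta,e)-v_0(\theta,e)\ge-L\omega(\delta).$$

The solution is therefore $\omega$-calm, and Theorem 1 ii) applies.

For iii) ⇒ iv), take $Y=[-1,1]$ and $F=\nabla f$. Fix an initial state and read the network at integer times. The trajectories are unique and global, and they stay in a set on which the right side is jointly continuous in the instance, time and state. The method is therefore robust.

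Finally, if ii) fails, Theorem 2 shows that iv) fails. ∎

**Remark 1:**
Randomization does not help. Suppose that the method is robust for each random seed, that the events below are measurable, and that on each instance its runs almost surely approach the optimal set. Redefine $\mathcal O_{N,\sigma}$ by requiring the event in Step 2 to have probability greater than $1-2^{-N}$. This set is open by Fatou's lemma, and it is still dense. The events decrease with $N$, so at a point of the intersection the oscillation occurs almost surely.

## 6. Application to Smoothness Classes and Exact Oracles:

Let $M_0=1$ and $M_k\ge k!$, with $M_k/k!$ logarithmically convex. The Denjoy-Carleman class $\mathcal C\{M\}$ consists of the smooth functions $h$ for which, on each compact set, there is an $A$ such that

$$|\partial^\alpha h|\le A^{|\alpha|+1}M_{|\alpha|}\qquad\text{for all }\alpha.$$

The class is *quasianalytic* if $\sum M_k/M_{k+1}=\infty$. The choice $M_k=k!$ gives the analytic functions. The Gevrey classes, $M_k=(k!)^s$ with $s>1$, are not quasianalytic.

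We use two published facts.

- For a quasianalytic class, the restrictions of its functions to compact boxes are definable in a polynomially bounded o-minimal structure (Rolin, Speissegger and Wilkie, 2003). In such a structure, a definable function of $\delta$ that tends to zero as $\delta\downarrow0$ is $O(\delta^a)$ for some $a>0$ (Miller, 1994).
- A non-quasianalytic class contains a nonnegative compactly supported function on $R$ with integral $1$ (Hörmander, 1983, Theorem 1.3.5).

**Theorem 4:**
i) Let $\mathcal C\{M\}$ be quasianalytic, let $X$ be a polyhedron, and let the convex constraints belong to $\mathcal C\{M\}$. For every $C^1$ monotone $F$ for which (1) has a solution, the primal state of (5) with the leak (6) converges to the solution of least norm.

ii) Let $\mathcal C\{M\}$ be non-quasianalytic. No robust method solves all feasible programs on $[-1,1]^2$ with a convex objective and one convex constraint, both in $\mathcal C\{M\}$. Robustness here refers to locally uniform convergence of both functions and all their derivatives.

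**Proof:**
i) Let $x^*$ be the solution of least norm, and let $X'$ be the intersection of $X$ with a cube centred at $x^*$. The function

$$\delta\mapsto\max\{\langle F(x^*),x^*-x\rangle:x\in X',\ \phi(x)\le\delta\}$$

is definable and vanishes at zero. By compactness it tends to zero as $\delta\downarrow0$. It is therefore $O(\delta^a)$ for some $a>0$, so $x^*$ is calm for $\min\{1,\delta^a\}$. Apply Lemma 2 and Theorem 1 ii).

ii) Choose the function $\psi$ of Section 5 in $\mathcal C\{M\}$. All objectives (9) then belong to $\mathcal C\{M\}$, since the coefficients are summable and the affine arguments have bounded coefficients. Take $X=[-1,1]$, the compact space $\Theta=\prod_{j\ge1}[0,2^{-j}]$, and

$$g_\theta(x)=\sum_{j\ge1}\theta_j\,\psi(-x-1/j).\tag{12}$$

These functions are convex, belong to $\mathcal C\{M\}$, and vanish on $[0,1]$. They depend continuously on $\theta$, together with all their derivatives.

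Given a modulus $\omega$, choose $\eta_j>0$ with $\omega(\eta_j)\le j^{-2}$. Put

$$\theta_i=2^{-i}\min\{1,\eta_1,\dots,\eta_i\},\qquad\delta_j=\sum_{i>j}\theta_i\le\eta_j.$$

Every $\theta_i$ is positive, so $C_\theta=[0,1]$ and $v_0(\theta,1)=0$. Since $\psi(s)\le s^+$, we have $g_\theta(-1/j)\le\delta_j$. Thus

$$v_0(\theta,1)-v_{\delta_j}(\theta,1)\ge1/j,\qquad\text{while}\qquad\omega(\delta_j)\le j^{-2}.$$

The family has no common modulus. Lemma 1 and Theorem 2 now give the result. ∎

Definition 3 does not cover all algorithms that branch on exact tests such as $g(x)=0$. For the class of all Lipschitz convex constraints, these algorithms fail as well.

An *oracle algorithm* chooses at step $k$ a point $q_k$, receives the germ of $g$ at $q_k$, and outputs a point. Its choices are arbitrary deterministic functions of the answers received. Consider

$$\min s\quad\text{s.t.}\quad(s,z,r)\in X,\quad g(s,z,r)\le0,\tag{13}$$

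where $g$ is convex and $1$-Lipschitz on $R^3$.

**Theorem 5:**
i) For $X=[0,1]\times[-1,1]\times[0,1]$, no oracle algorithm converges to an optimal solution of every feasible program (13).

ii) For $X=[0,1]\times[0,\infty)\times[0,1]$, no oracle algorithm has objective values converging to the optimal value on every solvable program (13).

**Proof:**
In the two cases respectively, put

$$\ell_j=1-3^{-j}\big(2+(-1)^jz\big)-s,\qquad \ell_j=1-z/j-s\qquad(j\ge1).$$

On $X$, these affine functions increase to $1-s$.

We build $g$ as the supremum of a growing list of affine functions. Let $g_k$ be the maximum of the list when query $k$ is answered. We arrange that $g_k>0$ on a closed ball $B_k$ centred at $q_k$.

To *impose* an affine inequality $\ell\le0$, we append $\eta\ell$ to the list. Here $\eta>0$ is chosen so small that $\eta\ell$ is $1$-Lipschitz, is at most $1$ at the origin, and is less than $g_i$ on every earlier ball $B_i$. Thus no earlier answer changes.

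Keep a nondegenerate closed interval for $r$, initially $[0,1]$. When $q_k$ is requested, choose a nondegenerate closed subinterval that omits the third coordinate of $q_k$. Impose the two inequalities confining $r$ to it. Now $g_k(q_k)>0$, so we can choose $B_k$ and answer with the germ of $g_k$.

Proceed in phases. Phase $j$ begins by imposing $\ell_j\le0$. It ends at the first subsequent output satisfying $(-1)^jz>\frac12$ in case i), or $s<\frac12$ in case ii).

The final supremum $g$ is finite, convex and $1$-Lipschitz, and it agrees with every answer. The nested intervals have a common point. There are two possibilities.

If phase $j$ never ends, the feasible set is defined by $\ell_j\le0$ and the limiting interval. In case i), all optimal solutions have $z=(-1)^j$. In case ii), the optimal value is $0$ and is attained. In either case the algorithm fails, since the phase never ends.

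If every phase ends, the feasible set is nonempty and lies in the plane $s=1$. In case i), the outputs oscillate. In case ii), their objective values are below $\frac12$ infinitely often, while the optimal value is $1$. ∎

## 7. Examples:

**Example 1:**
Minimize $\frac12(x-2)^2$ subject to $(x-1)^2\le0$ and $x\ge0$. This program satisfies the standing assumptions of Alipour *et al.* Its solution is $x^*=1$. There the constraint has derivative $0$ and the objective has derivative $-1$, so no multiplier exists and their network has no equilibrium. By Theorem 4 i), network (5) with the leak (6) has $x(t)\to1$ from every initial point in $\Omega$.

**Example 2:**
The additional variable in (3) cannot be omitted from Theorem 3. Use the family (12), whose feasible sets are intervals $[l,1]$, and let the convex objective $f$ depend only on $x$.

Let $a_k$ minimize $f(x)+x^2/k$ on $[-1,1]$. Let $l_k$ be the least point of $[-1,1]$ with $g_\theta\le1/k$. Both depend continuously on the instance; for $l_k$ this is because $g_\theta$ is strictly decreasing wherever it is positive. The sequence $a_k$ converges to a minimizer of $f$ on $[-1,1]$, and $l_k\to l$. Hence $\max\{a_k,l_k\}$ converges to an optimal solution, although the family has no common modulus.

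**Example 3:**
The assumption of σ-compactness cannot be omitted either. Restrict (12) to the parameters with every $\theta_j>0$. The proof of Theorem 4 ii) shows that this subfamily has no common modulus. Its feasible set is always $[0,1]$, however, so a robust method can ignore $g_\theta$ and solve (3) by Tikhonov regularization.

## 8. Conclusions:

For a σ-compact family of smooth convex constraints on a compact convex set, with objectives allowed one additional variable, a convergent robust method exists exactly when the family has a common calmness modulus. Under that condition, a projection network with two vanishing leaks already converges, and it also solves $C^1$ monotone variational inequalities. Without it, no robust design can settle on a solution of every instance, although approaching the solution set remains possible. Among Denjoy-Carleman classes, convergence without a constraint qualification is attainable precisely in the quasianalytic case. All convergence statements concern the primal state, and we claim no rate.
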